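# Asynchronous coordinate descent for nonsmooth problems with any number of non-separable linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an asynchronous coordinate descent method for minimizing a smooth convex function plus a coordinatewise separable convex function of $n$ variables, subject to $m$ arbitrary linear equations. An update evaluates $m+1$ partial derivatives at a stale point and adds increments to $m+1$ variables, without locking or validating them.

We assume a strictly feasible start, a bounded solution set, and curvature bounded by a fixed matrix $H$. Delays are at most $\tau\le n$. They may depend on all earlier random choices but not on the current one, and a sampling tree is read consistently. With high probability the iterates remain feasible and reach accuracy $\epsilon$ after
$$\tilde O\big(n^2+n\tau^2+(nL+\tau\|H\|)R^2/\epsilon\big)$$
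updates and logarithmically many synchronizations. Here $L$ bounds the curvature on $m+1$ coordinates, $R$ is a level-set diameter, and $\tilde O$ hides logarithms and a centrality parameter of the starting point. Reading half-written updates costs a further factor $\sqrt{m+1}$.

The bound has no exponential dependence on $m$ and no condition number of the constraint matrix. It gives near-linear speedup for $\tau\le\min\{\sqrt n,\,nL/\|H\|\}$.

## 1 INTRODUCTION

Randomized coordinate descent (CD) is attractive for large problems because each update is cheap and many processors can make updates at once [1–4]. Both advantages are harder to obtain when constraints couple the variables. We study
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x)\quad\text{s.t.}\quad Ax=0, \tag{1}
$$
where $f$ is smooth and convex, $h(x)=\sum_i h_i(x_i)$ is convex and may encode bounds, and $A\in\mathbb R^{m\times n}$. Examples include the SVM dual with a bias term, the constrained Lasso and resource allocation.

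Necoara and Patrascu [5] solve (1) by taking proximal steps on $m+1$ uniformly random coordinates. Their iteration bound grows like $n^{\Theta(m)}/\epsilon$. Reddi, Hefny, Downey, Dubey and Sra [6] removed the exponential dependence in two cases: smooth problems whose constraint blocks have full row rank, and nonsmooth problems with a sum constraint. They also introduced an asynchronous method for the smooth case. It scales well in their experiments, although its proved bound on the number of updates grows like $\tau^2$ with the delay. They left open an asynchronous method for nonsmooth problems, high-probability guarantees, and acceleration.

The nonsmooth problem presents two obstacles. First, concurrent increments preserve $Ax=0$, but two increments that each respect a bound can violate it together. For this reason the SVM experiments in [6] lock both variables. Second, at a boundary point a single set of $m+1$ coordinates may be the only one that allows descent.

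We overcome both obstacles by staying in the interior. A barrier supplies a diagonal metric, and we draw $m+1$ coordinates by volume sampling in that metric. The resulting feasible direction is exactly isotropic in the scaled null space of $A$. Isotropy ensures that an update captures a $1/n$ share of the available progress, whatever $A$ is. It also ensures that concurrent updates rarely use up the slack of any variable, even one that takes part in almost every update.

**Contributions.** Under the assumptions of §2 and the delay model of §3.3, we prove the following.

- An asynchronous method solves (1) for any $A$ and any separable convex $h$, and stays feasible, with high probability (Theorem 3). Its speedup is near-linear for $\tau\le\min\{\sqrt n,nL/\|H\|\}$.
- The leading term of its complexity is $\tilde O(nLR^2/\epsilon)$ in that range. For one sum constraint on scalar variables, the bounds in [5, 6] have $n^2$ in place of $n$.
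- With shorter steps, feasibility holds in every execution and the leading term is unchanged up to logarithms (Corollary 4).
- For bounded boxes, an outer loop gives an accelerated $1/\sqrt\epsilon$ dependence (Corollary 5).

| Paper | Linear constraints | Nonsmooth | Asynchronous | Remark |
|---|---|---|---|---|
| [5] | any | yes | no | exponential in $m$ |
| [6, §4.2] | sum | yes | no | $n^2LR^2/\epsilon$ updates |
| [6, §4.1] | full-rank blocks | no | yes | bound grows like $\tau^2$ |
| [3, 4] | none | yes | yes | linear speedup |
| [7] | any | yes | yes | feasible only in the limit |
| This paper | any | yes | yes | needs an interior start |

*Table 1: Randomized CD methods for Problem (1).*

**Additional related work.** Greedy working sets [8, 9] handle several constraints, with polynomial bounds in [8], but they inspect the whole gradient. Operator-splitting and sketching methods [10, 11] allow non-separable terms through a proximal map of the whole vector. Necoara and Takáč [12] treat general $A$ when $h\equiv0$. Without coupling constraints, Cheung, Cole and Tao [4] prove linear speedup for delays up to order $\sqrt n$, against a stronger scheduler than ours.

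Our ingredients have precedents. Lemma 2 is a Cauchy–Binet identity of the kind familiar from volume sampling [13, 14]. For one sum constraint it gives the pair probabilities of [15], and volume sampling was used for unconstrained CD in [16]. The sampler comes from [17, 18]. The barrier estimates are classical [19], and barriers have been used to keep distributed resource allocation feasible [20]. The numbering of updates and the comparison with a fully updated iterate follow [21, 22]. Our contribution is to combine these into an asynchronous feasible method and prove its complexity.

## 2 PRELIMINARIES

We assume that $A$ has rank $m$, with $1\le m<n$. For $S\subseteq[n]$, $A_S$ denotes the columns indexed by $S$. We write $\|d\|_M^2=d^\top Md$. Unmarked norms are Euclidean or spectral.

**Assumption 1.** There is a matrix $H\succeq0$ such that, for all $x,d\in\mathbb R^n$,
$$0\le f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le\tfrac12\|d\|_H^2 .$$

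We put
$$L:=\max_{|S|=m+1}\|H_{SS}\|\le(m+1)\max_iH_{ii}.$$
For a quadratic, $H$ is the Hessian. Any convex function with Lipschitz gradient satisfies the assumption with a multiple of the identity. A standard consequence of Assumption 1 is
$$|\langle\nabla f(x)-\nabla f(y),d\rangle|\le\|x-y\|_H\|d\|_H. \tag{2}$$

**Assumption 2.** Each $h_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed and convex. The solution set of (1) is nonempty and bounded. We are given $x^0\in\operatorname{int}\operatorname{dom}h$ with $Ax^0=0$.

Let $F^*$ be the optimal value, and let $R(v)$ be the diameter of $\{x:Ax=0,\ F(x)\le F^*+v\}$. Shrinking towards a minimizer shows that $R(cv)\le cR(v)$ for $c\ge1$.

**Smoothing.** Let $b_i(x,t)$ be a self-concordant barrier with parameter at most 3 for the planar set $\operatorname{epi}h_i$. Such a barrier always exists. If $h_i$ is affine on $\mathbb R$, take $-\log(t-h_i(x))$. Otherwise the epigraph contains no line, and its universal barrier has parameter at most 2 [23]. Two explicit choices are:

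- for the indicator of $[\underline x,\overline x]$, the function $-\log(x-\underline x)-\log(\overline x-x)-\log t$;
- for $\lambda|x|$, the function $-\log(t^2-\lambda^2x^2)$.

For $\mu>0$, define
$$h_{i,\mu}(x)=\min_t\{t+\mu b_i(x,t)\},\qquad F_\mu=f+\sum_ih_{i,\mu},\qquad \sigma_i=(h_{i,\mu}''/\mu)^{-1/2}.$$
We assume that the first two derivatives of the univariate functions $h_{i,\mu}$ can be evaluated. The quantity $\sigma_i$ measures the slack of coordinate $i$.

**Lemma 1.** Either $\sigma_i\equiv\infty$ and $\operatorname{dom}h_i=\mathbb R$, or $\sigma_i$ is positive and 1-Lipschitz on $\operatorname{int}\operatorname{dom}h_i$. If $x$ is interior and $|d|<\sigma_i(x)$, then $x+d$ is interior.

Write $\Delta_\mu(x)=F_\mu(x)-\inf_{Ay=0}F_\mu(y)$. The starting point enters our bounds through numbers $\mu_0>0$ and $\beta\ge1$ such that
$$\Delta_{\mu_0}(x^0)\le v_0:=\beta n\mu_0. \tag{3}$$
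A finite $\beta$ exists for every $\mu_0$ (Appendix A). If $h$ is the indicator of a bounded box, (3) holds for any $\mu_0\ge(F(x^0)-F^*)/n$ with
$$\beta=1+\frac1n\sum_i\log\frac{(\overline x_i-\underline x_i)^2}{4(x_i^0-\underline x_i)(\overline x_i-x_i^0)}. \tag{4}$$

## 3 ALGORITHM

### 3.1 Choosing the Coordinates

Fix $\Gamma>0$ and define the diagonal metric
$$D(x)=\operatorname{diag}\big(\Gamma+\mu/\sigma_i(x_i)^2\big).$$
Given $D=D(x)$, put $\bar A=AD^{-1/2}$ and draw a vector $c$ as follows.

1. Draw a set $B$ of $m$ indices with probability $\det(\bar A_B)^2/\det(\bar A\bar A^\top)$.
2. Draw $i$ uniformly from $[n]$, and put $S=B\cup\{i\}$.
3. If $i\in B$, let $c=0$. Otherwise let $c$ be a unit vector supported on $S$ with $\bar Ac=0$. It is unique up to sign.

**Lemma 2.** If $P$ is the orthogonal projection onto $\ker\bar A$, then $\mathbb E[cc^\top]=P/n$.

The draw does not require a pass over the variables. Keep a balanced binary tree on $[n]$ in which each node stores $\sum A_iA_i^\top/D_{ii}$ over its leaves. Start with $W=(\bar A\bar A^\top)^{-1}$, obtained from the root. Then repeat $m$ times: draw $i$ with probability proportional to $\bar A_i^\top W\bar A_i$ by descending the tree, and set
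$$W\leftarrow W-\frac{W\bar A_i\bar A_i^\top W}{\bar A_i^\top W\bar A_i}.$$
This produces $B$ with the required law [17, 18].

A fetch-and-add on $x_i$ returns the old value, from which the worker computes the change in $1/D_{ii}$. The tree can therefore also be maintained by additions. Sampling and maintenance take $O(m^3\log n)$ arithmetic operations per update.

### 3.2 Asynchronous Parallel Algorithm for Composite Minimization

> **Algorithm 1.** For stages $j=1,\dots,J$, set $\mu=2^{-j}\mu_0$ and build the tree. The workers then perform $T_j$ updates in total, each worker repeating:
>
> 1. Draw $c$ as in §3.1, using the metric $D=D(\tilde x)$ held in the tree. Put $u=D^{-1/2}c$.
> 2. Compute $a=\langle\nabla F_\mu(\hat x),u\rangle$ at the possibly stale point $\hat x$.
> 3. Put $r=\operatorname{sign}(a)\min\{\eta|a|,\ \theta\sqrt\mu\}$.
> 4. Add $d=-ru$ to $x$, and update the tree.
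>
> A stage ends when all its updates have been written.

Every update satisfies $Ad=0$ and needs at most $m+1$ partial derivatives. Step 4 is unconditional.

### 3.3 Delay Model

Within a stage, number the updates $d^0,d^1,\dots$ in the order of their random draws. A *state* is the stage's initial point plus, for some $k$,

- all updates $d^s$ with $s\le k-\tau$, and
- any subset of the single-coordinate increments of the updates with $k-\tau<s\le k$.

A state is *whole* if it contains each update entirely or not at all. We assume that the shared vector is always a state, so $\tau=1$ is sequential execution.

The points $\tilde x^k$ and $\hat x^k$ used by update $k$ are states of this form, with index $k$, that contain no part of $d^k$. A scheduler chooses them knowing the entire past, including earlier random draws, but before the $k$th draw. The tree read by update $k$ is assumed to be the tree of $\tilde x^k$.

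Put $\chi=1$ if every $\hat x^k$ is guaranteed to be whole, and $\chi=\sqrt{m+1}$ otherwise. Consistent reads as in [6] have $\chi=1$.

## 4 CONVERGENCE ANALYSIS

Let $1\le\tau\le n$, $0<\epsilon\le v_0$ and $0<\delta<1$. Put $v_j=2^{-j}v_0$ and $J=\lceil\log_2(7v_0/\epsilon)\rceil$, and choose
$$
\Gamma\ge L+\frac{\tau\|H\|}{n},\qquad \eta=\frac1{360\chi\ell},\qquad \theta=\frac1{20(\ell+2\tau/\sqrt n)},\qquad N=n+\tau^2 .
$$
Given upper bounds $R_j\ge R(v_j)$, let $T_j$ be
$$C\chi n\ell\,\big(\beta N+\Gamma R_j^2/v_j\big) \tag{5}$$
rounded up to a multiple of $\tau$, where $C$ is a sufficiently large absolute constant. The parameter $\ell$ must satisfy $\ell\ge\log(5nT^2/\delta)$, where $T=\sum_jT_j$. Since $T$ grows linearly with $\ell$, we can take $\ell=O(\log(T/\delta))$.

### 4.1 Convergence in the nonsmooth case

**Theorem 3.** Suppose that Assumptions 1 and 2 and condition (3) hold. For any scheduler as in §3.3, the following hold with probability at least $1-\delta$.

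1. Every state lies in $\operatorname{int}\operatorname{dom}h$, and every whole state satisfies $Ax=0$.
2. The output of Algorithm 1 satisfies $F(x)-F^*\le\epsilon$.

With $R_j=R:=R(v_0)$, the number of updates is
$$T=O\Big(\chi n\ell\Big[\beta(n+\tau^2)\log\frac{2v_0}{\epsilon}+\frac{\Gamma R^2}{\epsilon}\Big]\Big).$$
If $F(x)-F^*\ge\frac\alpha2\|x-x^*\|^2$ on the feasible set, then with $R_j^2=8v_j/\alpha$ it is
$$T=O\Big(\chi n\ell\Big[\beta(n+\tau^2)+\frac\Gamma\alpha\Big]\log\frac{2v_0}{\epsilon}\Big).$$

*Proof sketch.* Divide a stage into epochs of $\tau$ updates. By Lemma 2, an update consumes on average at most a fraction $\theta/\sqrt n$ of any slack. Hence, with high probability, all states near an epoch lie in a box on which the metric is almost constant.

The same lemma shows that the directions drawn in an epoch have a Gram matrix of norm $O(\ell)$. This bounds the error caused by stale derivatives by a small fraction of the predicted decrease. Finally, each direction captures on average a $1/n$ share of the squared projected gradient, which is large until the stage has reached its target. Appendices A–C give the full proof. ∎

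For $\tau\le\min\{\sqrt n,nL/\|H\|\}$ and $\chi=1$, these bounds have the same order as for one worker. When $p$ workers run at comparable speeds, so that $\tau=O(p)$, this is a near-linear speedup. The term in $1/\epsilon$ is unaffected all the way to $\tau\approx nL/\|H\|$, the range known for synchronous parallel CD without coupling constraints [24].

### 4.2 Sure feasibility and acceleration

**Corollary 4.** With $\theta=1/(20\tau)$ and $N=n\tau^2$, conclusion 1 of Theorem 3 holds in every execution. The rest of the theorem holds with $n\tau^2$ in place of $n+\tau^2$.

**Corollary 5.** In the setting of Theorem 3, let $h$ be the indicator of a bounded box, let $\beta$ be given by (4), and let $R$ bound the diameter of the feasible set. An accelerated proximal-point loop around Algorithm 1 finds a feasible $\epsilon$-optimal point with probability at least $1-\delta$, using
$$\tilde O\Big(\chi\beta\big[nN+n\sqrt{N\Gamma R^2/\epsilon}\,\big]\Big),\qquad N=n+\tau^2,$$
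updates. Here $\tilde O$ hides only logarithms.

## 5 APPLICATIONS

**Support Vector Machines.** The dual has one constraint $\sum_iy_ix_i=0$, with labels $y_i=\pm1$, and bounds $0\le x_i\le U$. The sampler picks one example with probability proportional to $1/D_{ii}$ and the other uniformly, and the tree stores scalars. Suppose the classes have sizes $n_+,n_-\ge1$. Start positive examples at $Un_-/n$ and negative ones at $Un_+/n$. Then $\beta=1+\log(n^2/(4n_+n_-))$, and $L$ is at most twice the largest diagonal entry of the kernel matrix. Theorem 3 gives a pairwise method that does not lock the dual variables.

**Constrained Lasso.** For $h=\lambda\|x\|_1$, every solution of $Ax=0$ is an admissible start. The minimizing $t$ in the definition of $h_{i,\mu}$ is $\mu+\sqrt{\mu^2+\lambda^2x^2}$, so the required derivatives are explicit.

**Resource Allocation.** With $m$ budget equations, individual capacities and a separable smooth cost, $H$ is diagonal and $\|H\|=L$. One may then take $\Gamma=2L$ for every $\tau\le n$. Nonzero budgets reduce to (1) by a translation.

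## 6 DISCUSSION AND FUTURE WORK

Nonsmooth terms and general linear coupling can be handled together by asynchronous additive updates of $m+1$ variables. Our results are theoretical and assume exact arithmetic; we report no experiments.

Three questions remain. The additive $n^2$ term comes from the barrier, and weighted barriers might reduce it. The sampling tree is assumed to be read consistently, and an analysis without that assumption would be closer to an implementation. Finally, we have not treated stochastic gradients or reads that depend on the current random draw.

# Appendix

## A Barrier Estimates

We use three standard properties of a self-concordant barrier $b$ with parameter $\nu$ [19]. Let $\zeta$ be an interior point.

- **(B1)** $|\nabla^3b(\zeta)[w,w,w]|\le2(\nabla^2b(\zeta)[w,w])^{3/2}$.
- **(B2)** If $\nabla^2b(\zeta)[w,w]<1$, then $\zeta+w$ is interior.
- **(B3)** $b(\zeta+s(\zeta'-\zeta))\le b(\zeta)-\nu\log(1-s)$ for $\zeta'$ in the closed set and $0\le s<1$.

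By (B3), a barrier decreases at most logarithmically with the distance from a fixed interior point.

**Proof of Lemma 1.** For interior $x$, the function $t+\mu b_i(x,t)$ tends to infinity at both ends of its range of $t$. By (B2), $\partial_t^2b_i>0$. So the minimizer $t(x)$ is unique and twice continuously differentiable.

Put $w=(1,t'(x))$ and $\varphi=h_{i,\mu}/\mu$. Differentiating the optimality condition gives $\nabla^2b_i[w,(0,1)]=0$. Therefore
$$\varphi''=\nabla^2b_i[w,w],\qquad \varphi'''=\nabla^3b_i[w,w,w].$$
By (B1), $|\sigma_i'|\le1$ wherever $\sigma_i$ is finite. Thus $\sigma_i$ is finite everywhere or nowhere. Applying (B2) to multiples of $w$ gives the remaining claims. ∎

For $\zeta=(x,t)\in\mathbb R^{2n}$, put $G(\zeta)=f(x)+\sum_it_i$ and $b(\zeta)=\sum_ib_i(x_i,t_i)$. The barrier $b$ has parameter at most $3n$. On the set $\{Ax=0,\ t_i\ge h_i(x_i)\}$, the convex function $G$ has minimum $F^*$ and bounded level sets, so it grows at least linearly. Hence $G+\mu b$ is bounded below there, and $\Delta_\mu$ is finite at interior feasible points.

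**Lemma 6.** For every interior feasible $x$,
$$F(x)-F^*\le2\Delta_\mu(x)+5n\mu,\qquad \Delta_{\mu/2}(x)\le\tfrac32\Delta_\mu(x)+\tfrac52n\mu .$$

*Proof.* Choose $\zeta=(x,t)$ with $F_\mu(x)=(G+\mu b)(\zeta)$, and let $\zeta^*$ minimize $G$. Convexity and (B3) give
$$(G+\mu b)\big(\tfrac{\zeta+\zeta^*}{2}\big)\le F_\mu(x)-\tfrac12(G(\zeta)-F^*)+3n\mu\log2 .$$
The left side is at least $F_\mu(x)-\Delta_\mu(x)$. Thus $G(\zeta)-F^*\le2\Delta_\mu(x)+5n\mu$. Since $F(x)\le G(\zeta)$, the first claim follows.

For the second, write $G+\frac\mu2b=\frac12(G+\mu b)+\frac12G$. This gives $\Delta_{\mu/2}(x)\le\frac12\Delta_\mu(x)+\frac12(G(\zeta)-F^*)$. ∎

Define the projected gradient norm
$$\rho(x)=\min_{\lambda\in\mathbb R^m}\|\nabla F_\mu(x)-A^\top\lambda\|_{D(x)^{-1}}.$$

**Lemma 7.** Let $v=\beta n\mu$. If $x$ is interior and feasible with $v/2\le\Delta_\mu(x)\le8v$, then
$$\rho(x)\ge\rho_*:=\min\Big\{\frac{\sqrt\mu}2,\ \frac{v}{84\sqrt\Gamma\,R(v)}\Big\}.$$

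*Proof.* Suppose $\rho:=\rho(x)\le\sqrt\mu/2$. Write $\nabla F_\mu(x)-A^\top\lambda=D(x)^{1/2}w$ with $\|w\|=\rho$. Let $y$ be interior and feasible with $F_\mu(y)\le F_\mu(x)$, and put $q_i=|y_i-x_i|/\sigma_i(x_i)$.

Lemma 1 gives $h_{i,\mu}''(x_i+s)\ge\mu/(\sigma_i(x_i)+|s|)^2$. Integrate this twice, and use convexity of $f$ and the bound $D_{ii}^{1/2}\le\sqrt\Gamma+\sqrt\mu/\sigma_i$. The result is
$$F_\mu(y)-F_\mu(x)\ge-\rho\sqrt\Gamma\|y-x\|+\sum_i\big[\mu(q_i-\log(1+q_i))-\sqrt\mu\,|w_i|q_i\big].$$
For $0\le s\le\frac12$ and $q\ge0$,
$$q-\log(1+q)-sq\ge s+\log(1-s)\ge-s^2.$$
Taking $s=|w_i|/\sqrt\mu$ shows that the sum is at least $-\rho^2\ge-v/4$.

By Lemma 6, both $x$ and $y$ have $F-F^*\le21v$, so $\|y-x\|\le21R(v)$. Taking the infimum over $y$ gives $v/2\le21\rho\sqrt\Gamma R(v)+v/4$, as required. ∎

## B Sampling Estimates

**Proof of Lemma 2.** By Cauchy–Binet, a set $S$ of size $m+1$ is drawn with probability
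$$\frac{\det(\bar A_S\bar A_S^\top)}{n\det(\bar A\bar A^\top)}.$$
Fix $g\in\mathbb R^n$, and let $V$ be $\bar A$ with the row $g^\top$ appended. Appending a row multiplies the Gram determinant by the squared distance of that row from the span of the others. Hence
$$\det(V_S)^2=\det(\bar A_S\bar A_S^\top)\langle c_S,g\rangle^2,\qquad \det(VV^\top)=\det(\bar A\bar A^\top)\|Pg\|^2,$$
where $c_S$ is the unit vector associated with $S$. If $\bar A_S$ has rank below $m$, both determinants in the first identity vanish.

Summing over $S$ and applying Cauchy–Binet to $V$ gives $\mathbb E\langle c,g\rangle^2=\|Pg\|^2/n$. ∎

The next lemma is the usual Ahlswede–Winter form of the Chernoff bound.

**Lemma 8.** Let $X_1,\dots,X_q$ be adapted symmetric $p\times p$ matrices with $0\preceq X_k\preceq I$.

- (a) If $\|\mathbb E[X_k\mid\text{past}]\|\le\kappa$ for all $k$, then $\Pr(\|\sum_kX_k\|>2q\kappa+\ell)\le p\exp(-\ell)$.
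- (b) If $p=1$ and $\mathbb E[X_k\mid\text{past}]\ge\kappa$ for all $k$, then $\Pr(\sum_kX_k<q\kappa/2-\ell)\le\exp(-\ell)$.

*Proof.* The Golden–Thompson inequality and $\exp(X)\preceq I+2X$ give, by induction,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_kX_k\Big)\le p(1+2\kappa)^q.$$
For (b), the inequality $\exp(-X)\le1-X/2$ gives $\mathbb E\exp(-\sum_kX_k)\le\exp(-q\kappa/2)$. Apply Markov's inequality in both cases. ∎

## C Proof of Theorem 3

Fix a stage and write $v=\beta n\mu$. Suppose that its initial point is interior and feasible, with $\Delta_\mu\le8v$. We show that, on an event of high probability, all its states are interior and its final point has $\Delta_\mu\le v$.

**Notation.** Epoch $e$ consists of the updates $e\tau\le k<(e+1)\tau$, and we write $k\in e$. Let $z^e$ be the initial point plus all updates of earlier epochs. It is determined before the first draw of epoch $e$, and $Az^e=0$.

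Write $D_k=D(\tilde x^k)$, and let $c_k,u_k,a_k,r_k$ be the quantities of Algorithm 1. Define
$$\psi(a)=\min\{\eta a^2,\theta\sqrt\mu\,|a|\},\qquad Z_e=\sum_{k\in e}a_kr_k=\sum_{k\in e}\psi(a_k),\qquad Q_e=\sum_{k\in e}r_k^2.$$
Then $Q_e\le\eta Z_e$. Set $Z_{-1}=Q_{-1}=0$. For interior $z^e$, put
$$M_e=H+D(z^e),\qquad \mathcal B_e=\{x:|x_i-z_i^e|\le\sigma_i(z_i^e)/4\ \text{for all }i\}.$$

By Lemma 1, $\mathcal B_e$ lies in the interior and $\frac12D(z^e)\preceq D(x)\preceq2D(z^e)$ on it. Together with Assumption 1 and (2), this gives, for $x\in\mathcal B_e$,
$$F_\mu(x)\le F_\mu(z^e)+\langle\nabla F_\mu(z^e),x-z^e\rangle+\|x-z^e\|_{M_e}^2, \tag{6}$$
$$\|\nabla F_\mu(x)-\nabla F_\mu(z^e)\|_{M_e^{-1}}\le2\|x-z^e\|_{M_e}. \tag{7}$$

Call update $k\in e$ *regular* if $z^e$ is interior and $\tilde x^k,\hat x^k\in\mathcal B_e$. Regularity is decided before the $k$th draw. For a regular update, let $P_k$ be the projection onto $\ker(AD_k^{-1/2})$, and define:

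- $\xi_k=M_e^{1/2}u_k$ and $Y_k=M_e^{1/2}\operatorname{diag}(u_k)^2M_e^{1/2}$;
- a unit vector $\omega_k$ parallel to $M_e^{-1/2}(\nabla F_\mu(\hat x^k)-\nabla F_\mu(z^e))$;
- a unit vector $g_k$ in the range of $P_k$, parallel to $P_kD_k^{-1/2}\nabla F_\mu(z^e)$.

If the specified vector is zero, choose any admissible unit vector. Both $\omega_k$ and $g_k$ are determined before the draw. Put $y_k=\langle c_k,g_k\rangle^2$.

For the analysis, modify irregular updates by setting $D_k=\Gamma I$, $d^k=0$, $\xi_k=0$ and $Y_k=0$, with arbitrary admissible $\omega_k,g_k$. Step 2 shows that this modification is never used on the good event.

**Step 1: the good event.** Condition on the past. Lemma 2 gives
$$\mathbb E|c_{k,i}|\le n^{-1/2},\qquad \mathbb Ey_k=1/n.$$
It also shows that $\mathbb E[u_ku_k^\top]$ and $\mathbb E[\operatorname{diag}(u_k)^2]$ are both at most $D_k^{-1}/n$.

The vector $u_k$ has at most $m+1$ nonzero entries and satisfies $\|u_k\|_{D_k}\le1$. Thus $\|\xi_k\|^2$ and $\operatorname{tr}Y_k$ are at most $L/\Gamma+2\le3$. The conditional means of $\xi_k\xi_k^\top$ and $Y_k$ have norm at most
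$$\frac{\|H\|/\Gamma+2}{n}\le\frac3\tau .$$

Lemma 8 now yields the following bounds.

- **(E1)** $\sum_{k\in e}|c_{k,i}|\le\ell+2\tau/\sqrt n$ for every epoch $e$ and coordinate $i$.
- **(E2)** $\|\sum_{k\in e}\xi_k\xi_k^\top\|\le9\ell$ and $\|\sum_{k\in e}Y_k\|\le9\ell$ for every $e$.
- **(E3)** $\sum_{k\in e}\langle\xi_k,\omega_k\rangle^2\le9\ell$ for every $e$.
- **(E4)** Over any $q$ consecutive updates of the stage, $\sum_ky_k\ge q/(2n)-\ell$.

Summed over all stages, the failure probabilities are at most $(4nT+T^2)\exp(-\ell)\le\delta$. The rest of the proof is deterministic, given (E1)–(E4).

**Step 2: feasibility.** Coordinates with $\sigma_i\equiv\infty$ impose no restriction. For any other coordinate $i$, put $s_e=\sigma_i(z_i^e)$. We prove by induction on $k$, for all coordinates together, that update $k\in e$ is regular and
$$|d_i^k|\le2\theta|c_{k,i}|s_e. \tag{8}$$

Assume this for all earlier updates. By (E1) and the choice of $\theta$, the increments of epoch $e-1$ to coordinate $i$ have total absolute value at most $s_{e-1}/10$. Lemma 1 shows that $z^e$ is interior and $s_{e-1}\le\frac{10}9s_e$. For $e=0$ there are no such increments. Likewise, the earlier increments of epoch $e$ total at most $s_e/10$.

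Both $\tilde x^k$ and $\hat x^k$ contain all epochs up to $e-2$. They therefore differ from $z^e$ in coordinate $i$ by at most $s_e/9+s_e/10<s_e/4$. So update $k$ is regular. Moreover,
$$|d_i^k|\le\theta\sqrt\mu\,|c_{k,i}|(D_k)_{ii}^{-1/2}\le\theta|c_{k,i}|\sigma_i(\tilde x_i^k)\le\tfrac54\theta|c_{k,i}|s_e,$$
which proves (8).

The same estimate places every state with index $k\in e$ in $\mathcal B_e$. In particular, $z^{e+1}\in\mathcal B_e$. Since $Ad^k=0$ for all $k$, conclusion 1 follows.

**Step 3: the effect of stale reads.** By (E2), any sum of whole updates from epoch $e$ has squared $M_e$-norm at most $9\ell Q_e$.

Now consider any sum of single-coordinate increments from epoch $e$. After multiplication by $M_e^{1/2}$, it is a linear combination of the nonzero columns of the matrices $M_e^{1/2}\operatorname{diag}(u_k)$. The squared coefficients sum to at most $(m+1)Q_e$. By the second part of (E2), its squared $M_e$-norm is at most $9\ell(m+1)Q_e$.

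The vector $\hat x^k-z^e$ is a partial sum from epoch $e$ minus a partial sum from epoch $e-1$. Since $M_e\preceq2M_{e-1}$,
$$\|\hat x^k-z^e\|_{M_e}^2\le36\chi^2\ell\,(Q_{e-1}+Q_e).$$
Put $\bar a_k=\langle\nabla F_\mu(z^e),u_k\rangle$. By (7),
$$|a_k-\bar a_k|\le2\|\hat x^k-z^e\|_{M_e}|\langle\xi_k,\omega_k\rangle|.$$
Hence (E3) gives
$$\sum_{k\in e}(a_k-\bar a_k)^2\le(36\chi\ell)^2(Q_{e-1}+Q_e). \tag{9}$$

**Step 4: descent.** Apply (6) to $z^{e+1}$. Then use Cauchy–Schwarz, (9) and $Q_e\le\eta Z_e$:
$$
\begin{aligned}
F_\mu(z^{e+1})-F_\mu(z^e)&\le-Z_e+\sum_{k\in e}r_k(a_k-\bar a_k)+9\ell Q_e\\
&\le-Z_e+45\chi\ell\,(Q_{e-1}+Q_e)\\
&\le-Z_e+\tfrac18(Z_{e-1}+Z_e).
\end{aligned}
$$
Thus the nonnegative potential $\Psi_e=\Delta_\mu(z^e)+\frac12Z_{e-1}$ satisfies $\Psi_0\le8v$ and
$$\Psi_e-\Psi_{e+1}\ge\tfrac38(Z_{e-1}+Z_e). \tag{10}$$

**Step 5: progress.** On $[0,\infty)$ the function $\sqrt\psi$ is concave and nondecreasing, and it vanishes at zero. Therefore
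$$\psi(\bar a_k)\le2\psi(a_k)+2\eta(a_k-\bar a_k)^2.$$
By (9) and (10),
$$\sum_{k\in e}\psi(\bar a_k)\le3(Z_{e-1}+Z_e)\le8(\Psi_e-\Psi_{e+1}).$$

For a lower bound, note that
$$\bar a_k^2=y_k\min_\lambda\|\nabla F_\mu(z^e)-A^\top\lambda\|_{D_k^{-1}}^2\ge\tfrac12y_k\,\rho(z^e)^2 .$$
Also $\psi(sa)\ge s^2\psi(a)$ for $0\le s\le1$. It follows that
$$\psi(\rho(z^e))\sum_{k\in e}y_k\le16(\Psi_e-\Psi_{e+1}). \tag{11}$$

**Step 6: length of a stage.** Suppose that the final point has $\Delta_\mu>v$. By (10), $v<\Psi_e\le8v$ throughout the stage.

An epoch with $\Delta_\mu(z^e)<v/2$ has $Z_{e-1}>v$, so it lowers $\Psi$ by at least $3v/8$. There are at most 21 such epochs. The remaining epochs form at most 22 intervals, and on them Lemma 7 gives $\rho(z^e)\ge\rho_*$. Sum (11) over these epochs and apply (E4):
$$\frac{T_j-21\tau}{2n}-22\ell\le\frac{128v}{\psi(\rho_*)}. \tag{12}$$

The arithmetic–geometric mean inequality gives $1/\psi(\rho)\le1/(\eta\rho^2)+\eta/(\theta^2\mu)$. Consequently,
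$$\frac{v}{\psi(\rho_*)}=O\Big(\frac{\beta n}\eta+\frac{\Gamma R(v)^2}{\eta v}+\frac{\beta n\eta}{\theta^2}\Big)=O\Big(\chi\ell\Big[\beta N+\frac{\Gamma R(v)^2}{v}\Big]\Big). \tag{13}$$
Since $\tau\le n$, (12) and (13) contradict (5) when $C$ is large enough. So the stage ends with $\Delta_\mu\le v$.

**Step 7: combining the stages.** Put $\mu_j=2^{-j}\mu_0$. If $\Delta_{\mu_{j-1}}(x)\le v_{j-1}$, then Lemma 6 gives $\Delta_{\mu_j}(x)\le4v_{j-1}=8v_j$. Starting from (3), every stage therefore meets the hypothesis above. By Lemma 6, the output satisfies $F(x)-F^*\le7v_J\le\epsilon$.

Finally, $\sum_j1/v_j\le2/v_J\le28/\epsilon$. Under quadratic growth, $R(v)^2\le8v/\alpha$. Summing (5) gives the two stated bounds. ∎

## D Proofs of the Corollaries

**Proof of Corollary 4.** Step 2 uses (E1) only through the inequality $\theta\sum_{k\in e}|c_{k,i}|\le1/20$. This always holds when $\theta=1/(20\tau)$, because $|c_{k,i}|\le1$. The value of $\theta$ matters elsewhere only in (13), which remains valid with $N=n\tau^2$. ∎

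**Proof of Corollary 5.** We use the Catalyst approach [26] with the following case of [25, Proposition 2]. Put $w_0=x_0=x^0$. For $k\ge1$, let $x_k$ minimize $F+\frac\alpha2\|\cdot-w_{k-1}\|^2$ over the feasible set to accuracy $\epsilon'$, and put $w_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$. Then
$$F(x_K)-F^*\le\frac{2\alpha}{(K+1)^2}\Bigg(R+2\sum_{k\le K}k\sqrt{\frac{2\epsilon'}\alpha}+\sqrt{\frac{2\epsilon'}\alpha\sum_{k\le K}k^2}\Bigg)^2 .$$

With $\epsilon'=\alpha R^2/K^4$, the right side is at most $56\alpha R^2/K^2$. Take $\alpha=\Gamma/N$ and $K=\lceil\sqrt{56\alpha R^2/\epsilon}\,\rceil$.

Solve each subproblem by Algorithm 1, starting from $x^0$, with failure probability $\delta/K$. Its curvature matrix is $H+\alpha I$, so $3\Gamma$ is an admissible metric parameter. It is $\alpha$-strongly convex, and (4) gives the same $\beta$. Since $\|w_k-x^0\|\le2R$, its initial objective gap is at most $F(x^0)-F^*+2\alpha R^2$.

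By Theorem 3, each subproblem takes $\tilde O(\chi\beta nN)$ updates. Multiplying by $K$ proves the claim. ∎
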